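\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{mathptmx,amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\fdr}{\textnormal{FDR}}
\newcommand{\nulls}{\mathcal{H}^0}
\newcommand{\PP}[1]{\textnormal{Pr}\!\left\{{#1}\right\}}
\newcommand{\PPst}[2]{\textnormal{Pr}\!\left\{{#1}\ \middle|\ {#2}\right\}}
\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\One}[1]{\mathbf{1}\left\{{#1}\right\}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Rset}{\mathcal{R}}
\newcommand{\Dset}{\mathcal{D}}
\newcommand{\kh}{\widehat{k}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{\LARGE\bf QuTE by coupling: a short proof of decentralized\\ false discovery rate control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Ramdas, Chen, Wainwright and Jordan that the Query-Test-Exchange (QuTE) algorithm controls the false discovery rate (FDR) on every graph, for independent or positively dependent $p$-values. Earlier proofs rest on a super-uniformity lemma, or on the telescoping sum of conditional probabilities behind it. We use neither. Instead, we generate all the relevant conditional laws of the number of rejections from one uniform variable. Positive dependence makes the resulting sequence nonincreasing, and the theorem follows because a nonincreasing sequence has at most one fixed point. The proof applies unchanged to any number of rounds of communication.
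\end{abstract}

\section{Introduction}
\label{sec:intro}

Control of the false discovery rate under positive dependence goes back to Benjamini and Yekutieli~\cite{BY01}, who established it for the Benjamini-Hochberg (BH) procedure~\cite{BH95}. Their argument has since been shortened~\cite{FDR09,Wang22}, separated into an algorithmic and a probabilistic condition~\cite{BR08}, and stated as a general super-uniformity lemma~\cite{pf}. That lemma supports the guarantee for the QuTE algorithm of Ramdas, Chen, Wainwright and Jordan~\cite{qute}, as well as later work on limited bandwidth~\cite{PX22} and dependency graphs~\cite{NF25}. Under positive dependence, however, all these proofs come down to one calculation, in which conditioning events are shifted one at a time until a sum telescopes. This paper replaces the calculation by a coupling.

Concretely, suppose that $N$ hypotheses are spread over the nodes of a graph. In QuTE, every node runs BH at a reduced level on the $p$-values that it can see, and a hypothesis is rejected as soon as one node rejects it. The main theorem of~\cite{qute} bounds the FDR of the whole network by the target level $\alpha$ times the proportion of true nulls.

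Our proof runs as follows. Let $R$ be the total number of rejections. A null $p$-value $P_i$ contributes to the FDR at most $\alpha/N$ times
\begin{align}
\label{eq:diag}
\sum_{k} \PPst{R=k}{P_i\le \alpha k/N}.
\end{align}
The events $\{R=k\}$ are disjoint, and the only difficulty is that each is measured under a different law. So we draw one uniform variable $U$, and let $R_k$ be the $U$-quantile of $R$ under the $k$-th law. Positive dependence says that $R_1\ge R_2\ge\cdots$, and hence $R_k=k$ for at most one $k$. The sum~\eqref{eq:diag} is the expected number of such $k$, so it is at most one.

The ingredients have precedents. The reduction to~\eqref{eq:diag} is standard, and uses the self-consistency condition of Blanchard and Roquain~\cite{BR08}. Nguyen and Fithian~\cite[Proposition~3]{NF25} observed, for a different procedure, that a union of BH rejection sets is self-consistent and monotone. The quantile coupling is textbook material~\cite[Section~1.A]{SS07}, and it has been used to verify positive dependence in particular models (e.g.,~\cite{cross}). The crossing of a nonincreasing function with the diagonal underlies the independent case in~\cite[Lemma~3.2(i)]{BR08}. Our contribution is to read~\eqref{eq:diag} as an expected number of fixed points under positive dependence, which we have not seen done elsewhere.

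Section~\ref{sec:back} fixes notation and recalls the shortest earlier proof known to us. Section~\ref{sec:algo} states the algorithm and its guarantee, whose complete proof is in Appendix~\ref{app:fdr}. Section~\ref{sec:ext} treats general thresholds and lost messages; nothing in it is needed for the main theorem.

\section{Background and problem setup}
\label{sec:back}

Let $G=(\V,\mathcal{E})$ be an undirected graph with an agent at each node. We number the hypotheses $1,\dots,N$. Each belongs to one agent, and an agent may own several. Write $P=(P_1,\dots,P_N)\in[0,1]^N$ for the $p$-values and $\nulls$ for the set of true nulls. Null $p$-values are super-uniform:
\begin{align}
\label{eq:super}
\PP{P_i\le t}\le t \quad\text{for all } i\in\nulls \text{ and } t\ge0.
\end{align}
Atoms and ties are allowed.

\subsection{The FDR and the BH procedure}

If a procedure rejects the set $\Rset$, of size $R=|\Rset|$, then
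\begin{align}
\label{eq:fdr}
\fdr=\EE{\frac{|\Rset\cap\nulls|}{\max(R,1)}}=\sum_{i\in\nulls}\EE{\frac{\One{i\in\Rset}}{\max(R,1)}}.
\end{align}
Given $m$ $p$-values and a level $q$, the BH procedure finds the largest $k\ge0$ such that at least $k$ of them are at most $qk/m$, and rejects those that are at most this threshold. Throughout, we fix $\alpha\in(0,1)$ and put $t_k=\alpha k/N$.

\subsection{Positive dependence}

Call a set $\Dset\subseteq[0,1]^N$ \emph{nondecreasing} if one cannot leave it by increasing coordinates. We use positive regression dependence on a subset in the same form as~\cite{qute}.

\begin{definition}[PRDS]
The $p$-values are positively dependent if, for each $i\in\nulls$ and each nondecreasing Borel set $\Dset$, the probability $\PPst{P\in\Dset}{P_i\le t}$ is nondecreasing in $t$ wherever it is defined.
\end{definition}

Independence is a special case, as is well known. Indeed, under independence this probability equals $\EE{g(P_i)\mid P_i\le t}$, where $g(x)$ is the probability that $P$ lies in $\Dset$ after its $i$-th coordinate is set to $x$. Since $g$ is nondecreasing, raising $t$ only brings into the average values at least as large as those already there.

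\subsection{Existing proofs}
\label{sec:old}

The proof in~\cite{qute} assigns to each node a threshold, obtained by maximizing over the tests in its neighborhood. It then applies the super-uniformity lemma~\cite[Lemma~1(b)]{pf} to that threshold. Pournaderi and Xiang~\cite{PX22} take the same route.

A shorter self-contained proof can be assembled from the literature. One reduces to~\eqref{eq:diag} by the union property of~\cite{NF25}, and then follows the argument for BH due to Finner, Dickhaus and Roters~\cite{FDR09}, as presented by Wang~\cite[Theorem~2]{Wang22}; see~\cite{Wei26} for a recent use of this argument. One defines $\beta_k=\PPst{R\ge k}{P_i\le t_k}$, sets $\beta_{N+1}=0$, and shows that
\begin{align}
\label{eq:old}
\PPst{R=k}{P_i\le t_k}=\beta_k-\PPst{R\ge k+1}{P_i\le t_k}\le\beta_k-\beta_{k+1}.
\end{align}
The right side is then telescoped, starting from the first $k$ at which it is defined. We take this proof as our benchmark.

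\section{The QuTE algorithm and its guarantee}
\label{sec:algo}

The single-step algorithm of~\cite{qute} has three stages.
\begin{itemize}
\item \textbf{Query}: Agent $a$ collects its neighbors' $p$-values. Let $S_a\subseteq\{1,\dots,N\}$ index these together with its own.
\item \textbf{Test}: Agent $a$ applies BH to $(P_j)_{j\in S_a}$ at level $\alpha|S_a|/N$.
\item \textbf{Exchange}: The outcomes are reported to the owners of the hypotheses, who reject whatever at least one test has rejected.
\end{itemize}
The factor $|S_a|$ cancels in the BH thresholds, so the network rejects
\begin{align}
\label{eq:union}
\Rset=\bigcup_{a\in\V}\big\{j\in S_a: P_j\le t_{\kh_a}\big\},
\qquad
\kh_a=\max\big\{k\ge0: |\{j\in S_a:P_j\le t_k\}|\ge k\big\}.
\end{align}

\begin{theorem}[Theorem 1 of \cite{qute}]
\label{thm:fdr}
On every graph, QuTE applied to independent or positively dependent $p$-values satisfies $\fdr\le\alpha|\nulls|/N$.
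\end{theorem}

The proof, in Appendix~\ref{app:fdr}, uses only the definitions above.

\subsection{Comparison with the telescoping proof}

Relative to~\cite{qute}, we need neither node-specific thresholds nor the super-uniformity lemma. The benchmark of Section~\ref{sec:old} is already short, and we share its reduction to~\eqref{eq:diag}. The simplification lies in the one step that uses dependence.
\begin{itemize}
\item There is no algebra on conditional probabilities. Writing each mass as a difference of tails, shifting the conditioning event and telescoping are replaced by the remark that certain events are disjoint. The only tool added is the definition of a quantile.
\item There are no boundary terms. We never refer to a first, last or next threshold, so the argument works verbatim for any countable set of thresholds, even a dense one.
\end{itemize}
The two proofs draw the same information from PRDS. Each event $\{R_k=k\}$ is an interval of values of $U$, and~\eqref{eq:old} amounts to comparing the endpoints of consecutive intervals. The coupling shows that the intervals are disjoint without computing them.

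\subsection{Extension to several rounds of communication}

In multi-step QuTE, the Query and Exchange stages each last $c$ rounds. The rejection set is again~\eqref{eq:union}, where $S_a$ now indexes the hypotheses within distance $c$ of $a$. Appendix~\ref{app:fdr} assumes nothing about the sets $S_a$ except that they are fixed, so it also proves the following statement, which contains Theorem~2 of~\cite{qute}.

\begin{theorem}
\label{thm:multi}
For any fixed sets $S_a\subseteq\{1,\dots,N\}$ and independent or positively dependent $p$-values, the rejection set~\eqref{eq:union} satisfies $\fdr\le\alpha|\nulls|/N$. In particular, this holds for multi-step QuTE with any $c\ge0$.
\end{theorem}

\section{Some extensions}
\label{sec:ext}

\paragraph{General thresholds.}
The coupling also recovers the lemma that we have avoided, for arbitrary real-valued thresholds (see \cite[Lemma~3.2(ii)]{BR08} and \cite[Lemma~1(b)]{pf}).

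\begin{proposition}
\label{prop:super}
Let the $p$-values be positively dependent, let $i\in\nulls$, and let $T=f(P)$, where $f:[0,1]^N\to[0,\infty)$ is Borel and nonincreasing in each coordinate. Then $\EE{\One{P_i\le T}/T}\le1$, where the ratio is read as zero when $T=0$.
\end{proposition}

Appendix~\ref{app:super} contains the proof.

\paragraph{Lost messages.}
Suppose that $p$-values are lost in the Query stage, in a pattern independent of $P$. Conditioning on the sets $S_a$ and applying Theorem~\ref{thm:multi} shows that the guarantee survives.

The same is not true of the Exchange stage, so the robustness to dropped packets described in~\cite{qute} should be understood as concerning queries. Consider a $4$-cycle with one hypothesis per node. Two opposite nodes hold independent uniform null $p$-values, and the other two hold non-null $p$-values equal to $x=3\alpha/4$. Let every query succeed and every Exchange message be lost. Then a null node rejects its own hypothesis exactly when its $p$-value is at most $x$, and a non-null node does so exactly when both null $p$-values are at most $x$. Hence $\fdr=2x(1-x)+x^2/2$, which exceeds $0.26$ when $\alpha=0.2$.

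\appendix

\section{Proof of Theorem~\ref{thm:fdr}}
\label{app:fdr}

Two facts can be read off~\eqref{eq:union}. First, the set contributed by agent $a$ has at least $\kh_a$ elements, so $\kh_a\le R$ and \emph{every rejected $p$-value is at most $t_R$}. Second, raising $p$-values cannot raise any $\kh_a$, and so cannot enlarge $\Rset$. Thus \emph{each $\{R\le r\}$ is a nondecreasing set of $p$-value vectors}.

Fix $i\in\nulls$, and let $k$ range over those of $1,\dots,N$ for which $\PP{P_i\le t_k}>0$. Take one variable $U$, uniform on $(0,1)$, and define the quantiles
\[
R_k=\min\big\{r\in\{0,\dots,N\}:\ \PPst{R\le r}{P_i\le t_k}\ge U\big\}.
\]
Then $R_k$ has the law of $R$ given $P_i\le t_k$. By the second fact and PRDS, which includes independence, the probability inside the braces is nondecreasing in $k$. So $R_k$ is nonincreasing in $k$, and $R_k=k$ holds for at most one $k$. Using in turn the first fact, the law of $R_k$, super-uniformity~\eqref{eq:super} and the disjointness of the events $\{R_k=k\}$, we get
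\begin{align*}
\EE{\frac{\One{i\in\Rset}}{\max(R,1)}}
&\le\sum_k\frac{\PP{P_i\le t_k,\ R=k}}{k}
=\sum_k\frac{\PP{P_i\le t_k}}{k}\,\PP{R_k=k}\\
&\le\frac{\alpha}{N}\sum_k\PP{R_k=k}\le\frac{\alpha}{N}.
\end{align*}
Summing over $i\in\nulls$ in~\eqref{eq:fdr} gives $\fdr\le\alpha|\nulls|/N$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:super}}
\label{app:super}

Suppose first that $f$ takes countably many values, and let $t$ range over the positive ones with $\PP{P_i\le t}>0$. With $U$ uniform on $(0,1)$, let $T_t$ be the $U$-quantile of $T$ given $P_i\le t$. Each set $\{f\le s\}$ is nondecreasing, so PRDS makes $T_t$ nonincreasing in $t$. The events $\{T_t=t\}$ are therefore disjoint, and
\[
\EE{\frac{\One{P_i\le T}}{T}}=\sum_t\frac{\PP{P_i\le t}}{t}\,\PP{T_t=t}\le1.
\]
For general $f$, we pass to a geometric grid as in~\cite{BR08}. Fix $\rho>1$, and obtain $T'$ by rounding each positive value of $T$ up to an integer power of $\rho$, leaving zero unchanged. Then $T'$ is a nonincreasing function of $P$ with countably many values, and $T\le T'\le\rho T$. Hence
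\[
\EE{\frac{\One{P_i\le T}}{T}}\le\rho\,\EE{\frac{\One{P_i\le T'}}{T'}}\le\rho,
\]
and the claim follows on letting $\rho\downarrow1$. \hfill$\square$

\end{document}
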